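# A short analysis of the TripleEagle budget-feasible mechanism for submodular valuations

Claude

*Autonomous unpublished manuscript*

**Keywords:** Mechanism design; Budget feasibility; Clock auctions; Submodular functions

## Abstract

Han, Zhang and Cui proved that their clock auction TripleEagleRan has approximation ratio $\varphi/(\varphi-1)\approx4.08$ for monotone submodular valuations, where $\varphi^3=\varphi+1$. The auction makes one offer to each seller and uses $\mathcal O(n)$ value queries. We give a short, self-contained proof of this theorem, for the same mechanism and the same parameters. The proof combines two affine inequalities and needs no optimization, calculus or numerical verification. The same argument recovers their ratio for non-monotone valuations, and attains their deterministic ratio with a simpler mechanism.

## 1. Introduction

An advertiser who recruits influential users and a requester who hires crowd workers face the same difficulty. Each has a fixed amount to spend, gains less from a participant when others have already joined, and does not know what the participants must be paid. Singer [11] modelled such markets through *budget-feasible mechanisms* (BFMs). These are truthful procurement auctions whose total payment never exceeds a given budget. A BFM is judged against the best set that a buyer who knew all the costs could afford.

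### 1.1. Main results of the related work

**Monotone submodular valuations:** Singer's ratio of 117.7 was lowered to 7.91 by Chen et al. [3] and to 5 by Jalaly and Tardos [7]. Balkanski et al. [2] reached 4.75 with a deterministic clock auction. Han et al. [5] introduced the TripleEagle auctions, which need one offer per seller and linearly many value queries. The journal version, by Han, Zhang and Cui [6], proves a randomized ratio of $\varphi/(\varphi-1)\approx4.08$, which is the subject of this paper, and a deterministic ratio of $2+\sqrt6$. Han and Lu [4] have since obtained 3.796, also deterministically, by using logarithmic prices.

**Non-monotone submodular valuations:** Successive ratios include 505 [1], 64 [2], 11.67 [6] and 9.735 [4].

**Algorithms with known costs:** For a cardinality constraint, Kuhnle [8] admits an element when its gain is large relative to the value collected so far, and returns the elements admitted last. His analysis charges the discarded prefix to the returned suffix. Pham et al. [10] use a similar scheme for a knapsack constraint.

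### 1.2. Limitations of prior proofs and our contributions

The proof in [6] has five lemmas. When the accepted offers exceed the budget, it introduces two variables: the price of the seller at the budget boundary, and the value collected before that seller. It minimizes a quadratic in the first variable. It then maximizes a rational function of the second, in two cases. The randomized branch has a separate analysis with three more cases.

The theorem of Han and Lu [4] also implies that a mechanism with ratio 4.08 exists. Their analysis uses bounds on the logarithm proved by differentiation, a derivative estimate for an auxiliary function, and three exponential inequalities checked at numerical parameter values.

We prove Theorem 1 of [6] without any of these steps, by means of two observations.

- **The boundary seller costs only an additive constant.** We convert money into value at the rate in force just *after* that seller joined. This gives $f(S)\ge\beta f(D)+f(v^*)$, where $S$ is the returned suffix, $D$ is the discarded prefix, $v^*$ is the best single seller and $\beta$ is a parameter. The right-hand side is exactly proportional to the part of the upper bound on the optimum that remains to be paid for. Nothing is left to optimize.
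- **The leftover budget exceeds the standard price.** The special offer made in the randomized branch therefore needs no separate analysis.

The mechanism is due to [5,6]. Our Lemma 1 is the usual threshold argument, and inequality (5) is the usual suffix estimate. Both appear in [6] and, for a cardinality constraint, in [8], and we prove both in full. As in [4], we analyse the run in which the coin does not select $v^*$, with a single bound for the refused offers. The main new step is the affine bound of Lemma 2 and its exact match with Lemma 1.

Section 2 fixes the notation, and Section 3.1 contains the entire proof. Sections 3.2, 4 and 5 state three by-products, which are proved in the appendices. The main proof does not depend on them, and their ratios do not improve on [4].

## 2. Preliminaries

There is a set $\mathcal N$ of $n$ sellers and a budget $B>0$. Seller $u$ has a private cost $c(u)$, and as in [6] we assume $0\le c(u)\le B$. The valuation $f:2^{\mathcal N}\to\mathbb R_{\ge0}$ is submodular, and it is monotone unless stated otherwise. We do not assume $f(\emptyset)=0$.

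Write $f(u\mid X)=f(X\cup\{u\})-f(X)$. Let $c(X)$ and $p(X)$ be the total cost and the total offered price of $X$. Let $O$ maximize $f(O)$ subject to $c(O)\le B$, and let $v^*$ maximize $f(\{u\})$ over $u\in\mathcal N$.

If $f(v^*)=0$, then the empty set is optimal. Otherwise we choose the units of money and value so that

$$B=1,\qquad f(v^*)=1 .$$

Submodularity and non-negativity give the standard inequalities

$$f(X\cup Y)\le f(X)+f(Y),\qquad f(X\cup Y)\le f(Y)+\sum_{u\in X\setminus Y}f(u\mid Y), \tag{1}$$

$$f(u\mid Y)\le f(u\mid X)\le1\qquad\text{for }X\subseteq Y,\ u\notin Y. \tag{2}$$

Each mechanism below makes one offer to each seller, chooses the winners among those who accept, and pays the winners their offers. For every outcome of its coin it is thus a clock auction, and hence obviously strategyproof and individually rational [9]. A seller accepts exactly when the offer is at least its cost.

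## 3. Randomized BFM for monotone submodular valuations

Fix $\alpha>1$ and $\beta>0$, and define the *rate*

$$\tau(X)=\beta f(X)+\alpha .$$

The mechanism keeps a list $A$ of the sellers who have accepted, in order of acceptance. Let $A_u$ be this list just before the turn of $u$. The *standard price* of $u$ is

$$\frac{f(u\mid A_u)}{\tau(A_u)} . \tag{3}$$

By (2), it is at most $1/\alpha$.

> **Algorithm 1: TripleEagleRan$(\alpha,\beta)$** [6]
>
> 1. Start with $A$ empty. In any fixed order, offer each $u\ne v^*$ its standard price, and append $u$ to $A$ if it accepts.
> 2. If $f(A)\ge1$, treat $v^*$ in the same way. Return the longest suffix $S$ of $A$ with $p(S)\le1$.
> 3. Otherwise toss a coin. With probability $\frac{\alpha}{1+\alpha+\beta}$, return $S=\{v^*\}$ at price 1. With the remaining probability, offer $v^*$ the leftover budget $1-p(A)$, append it if it accepts, and return $S=A$.

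This is Algorithms 1 and 2 of [6] in our units. We have omitted their cap of $B$ on prices, which never binds because $1/\alpha<1$.

### 3.1. Performance analysis of TripleEagleRan

The first lemma accounts for the sellers who refuse.

**Lemma 1.** *Suppose that $c(X)\le1$ and that every seller in $X$ has been offered at least its standard price. Then the current list $A$ satisfies $f(X)\le(1+\beta)f(A)+\alpha$.*

**Proof.** Each $u\in X\setminus A$ refused, so $f(u\mid A)\le f(u\mid A_u)\le c(u)\tau(A_u)\le c(u)\tau(A)$. By monotonicity and (1),

$$f(X)\le f(X\cup A)\le f(A)+c(X)\tau(A)\le f(A)+\tau(A).\qquad\square$$

The second lemma accounts for the sellers who accept but are discarded. It does not use monotonicity.

**Lemma 2.** *Let $A$ be a list of sellers who accepted their standard prices, with $p(A)>1$. Let $S$ be its longest suffix with $p(S)\le1$, and let $D=A\setminus S$. Then*

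$$f(S)\ge\beta f(D)+\alpha-1-\beta/\alpha .$$

**Proof.** Let $w$ be the last seller of $D$. The choice of $S$ gives $1<p(S)+p(w)$. Multiplying by $\tau(D)$, we get

$$\tau(D)<p(S)\,\tau(D)+p(w)\,\tau(D). \tag{4}$$

Accepted prices are non-negative, so by (3) the rate never decreases along the list. Hence (3) and (1) give

$$p(S)\,\tau(D)\le\sum_{u\in S}p(u)\,\tau(A_u)=f(A)-f(D)\le f(S). \tag{5}$$

Since $\tau(D)=\tau(A_w)+\beta f(w\mid A_w)$, we also have

$$p(w)\,\tau(D)=f(w\mid A_w)\,\bigl(1+\beta p(w)\bigr)\le1+\beta/\alpha . \tag{6}$$

Substituting (5) and (6) into (4) proves the lemma. $\square$

**Theorem 1** (Theorem 1 of [6]). *Let $\varphi\approx1.325$ be the real root of $\varphi^3=\varphi+1$, and put $\alpha=1+\varphi$ and $\beta=1/\varphi$. Then* TripleEagleRan *is budget-feasible, makes one offer to each seller, uses $\mathcal O(n)$ value queries, and satisfies*

$$f(O)\le\frac{\varphi}{\varphi-1}\,\mathbb E[f(S)].$$

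**Proof.** Each seller receives one offer. The mechanism queries the empty set, the singletons, and at most one more set per seller.

If Step 3 is reached, summing (3) shows that the prices accepted so far total at most $f(A)/\alpha<1/\alpha$. Since $\alpha>2$, the leftover budget exceeds $1/\alpha$, and so it exceeds the standard price of $v^*$. In particular, every branch respects the budget.

From now on, let $A$ be the final list of the run in which the coin, if tossed, does not select $\{v^*\}$. This list is not random. In this run every seller is offered at least its standard price, so Lemma 1 gives

$$f(O)\le(1+\beta)f(A)+\alpha . \tag{7}$$

*Suppose that $p(A)\le1$.* Then

$$(1+\alpha+\beta)\,\mathbb E[f(S)]\ge(1+\beta)f(A)+\alpha\ge f(O).$$

The first inequality holds in Step 2 because $f(S)=f(A)\ge1$. In Step 3 it is an equality, by the bias of the coin.

*Suppose that $p(A)>1$.* Then Step 2 was executed, and Lemma 2 applies. From $(\varphi-1)\varphi(\varphi+1)=1$ we get $\beta/\alpha=\varphi-1$, so the parameters satisfy

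$$\alpha\beta=1+\beta,\qquad\alpha-1-\beta/\alpha=1. \tag{8}$$

By the second identity, Lemma 2 reads $f(S)\ge\beta f(D)+1$. By (7), (1) and the first identity,

$$\begin{aligned}f(O)&\le(1+\beta)\bigl(f(S)+f(D)\bigr)+\alpha\\&=(1+\beta)f(S)+\alpha\bigl(\beta f(D)+1\bigr)\;\le\;(1+\alpha+\beta)f(S).\end{aligned}$$

In both cases the ratio is at most $1+\alpha+\beta=(\varphi+1)^2/\varphi=\varphi^2(\varphi+1)=\varphi/(\varphi-1)$. $\square$

**Remark.** The proof shows where the cubic comes from. Write $\alpha=1+x$. The first identity in (8) forces $\beta=1/x$, and the second then becomes $x^3=x+1$.

### 3.2. Other parameters

Only the case $p(A)>1$ used more about the parameters than $\alpha>2$. For that case one can instead use the geometric growth of the rate, in the spirit of [8,4]. Appendix A does so and obtains a slightly better ratio for the same mechanism.

**Theorem 2.** *With $\alpha=12/5$ and $\beta=3/5$,* TripleEagleRan *has the properties listed in Theorem 1, with ratio $4$.*

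## 4. Deterministic BFM for monotone submodular valuations

The deterministic mechanism of [6] reaches the ratio $2+\sqrt6$ with two pricing phases. Lemmas 1 and 2 show that one phase suffices, since we can simply remove the coin from Algorithm 1. The proof is in Appendix B.

**Theorem 3.** *Modify Step 3 of Algorithm 1 so that it always returns $\{v^*\}$ at price 1, and put $\alpha=1.93$ and $\beta=1/\alpha$. This deterministic mechanism is budget-feasible, makes one offer to each seller and uses $\mathcal O(n)$ value queries. Its ratio is at most $2+\alpha+\beta<4.449<2+\sqrt6$.*

## 5. BFM for non-monotone submodular valuations

For non-monotone $f$, the mechanism TripleEagleNm of [6] keeps two lists, $A_1$ and $A_2$. At its turn, a seller $u$ is assigned to the list on which its marginal gain is larger. Call this gain $d(u)$. Standard prices and leftover budgets refer to the assigned list.

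> **Algorithm 2: TripleEagleNm$(\alpha,\beta)$** [6]
>
> 1. Start with both lists empty. Offer each $u\ne v^*$ its standard price, and append $u$ to its assigned list if it accepts.
> 2. If some list has value at least 1, treat $v^*$ in the same way. Return the longest suffix $S$ of the more valuable list with $p(S)\le1$.
> 3. Otherwise, with probability $\frac{\alpha}{2+\alpha+\beta}$, return $\{v^*\}$ at price 1. With the remaining probability, offer $v^*$ the leftover budget, append it if it accepts and $d(v^*)\ge0$, and return the more valuable list.

The proof of Theorem 1 carries over with $2+\beta$ in place of $1+\beta$, as Appendix C shows.

**Theorem 4** (Theorem 5 of [6]). *Let $\psi\approx1.521$ be the real root of $\psi^3=\psi+2$, and put $\alpha=1+\psi$ and $\beta=2/\psi$. For every non-negative submodular $f$,* TripleEagleNm *is budget-feasible, makes one offer to each seller, uses $\mathcal O(n)$ value queries, and satisfies $f(O)\le\frac{4\psi}{\psi-1}\,\mathbb E[f(S)]$.*

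## 6. Conclusion

The guarantee of TripleEagleRan follows from one affine inequality for the sellers who refuse and one for the sellers who are discarded. The parameters of [6] make the two fit together exactly. The same inequalities account for the deterministic and non-monotone ratios of that paper.

## Appendix A. Proof of Theorem 2

**Proof.** Here $\alpha>2$ and $1+\alpha+\beta=4$, so only the case $p(A)>1$ needs a new argument. Let $w$ be as in Lemma 2.

Appending $u$ multiplies the rate by $1+\beta p(u)$. Since $0\le2p(u)\le1$, Bernoulli's inequality gives $1+\beta p(u)\ge(1+\beta/2)^{2p(u)}$. The prices of $S\cup\{w\}$ total more than 1, so

$$\tau(A)\ge(13/10)^2\,\tau(A_w)\ge\tfrac53\,\tau(A_w).$$

Now $\tau(X)=\frac35(f(X)+4)$. Together with (1), this yields

$$f(S)+1\ge f(A)-f(A_w)\ge\tfrac25\bigl(f(A)+4\bigr).$$

Hence $4f(S)\ge\frac85f(A)+\frac{12}5\ge f(O)$ by (7). $\square$

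## Appendix B. Proof of Theorem 3

**Proof.** Budget feasibility and the counts of offers and queries are immediate.

If Step 3 is reached, then $f(A)<1=f(S)$. Applying Lemma 1 to $O\setminus\{v^*\}$ and using (1), we get

$$f(O)\le1+(1+\beta)f(A)+\alpha\le(2+\alpha+\beta)f(S).$$

Otherwise every seller is offered its standard price, so (7) holds. If $p(A)\le1$, then $f(S)=f(A)\ge1$ and (7) suffices. If $p(A)>1$, multiply the inequality of Lemma 2 by $1+\alpha$ and use $\alpha\beta=1$:

$$(1+\alpha)f(S)\ge(1+\beta)f(D)+\alpha^2-1-\beta-\beta^2\ge(1+\beta)f(D)+\alpha .$$

The last step holds because $\beta<0.52$, so that $\beta+\beta^2<0.7904<0.7949=\alpha^2-\alpha-1$. By (7) and (1),

$$f(O)\le(1+\beta)f(S)+(1+\beta)f(D)+\alpha\le(2+\alpha+\beta)f(S).\qquad\square$$

## Appendix C. Proof of Theorem 4

**Proof.** Each seller receives one offer and requires a constant number of queries. Every appended seller has $d(u)\ge0$, so the values of the lists never decrease. As in Theorem 1, each leftover budget in Step 3 exceeds $1/\alpha$, and the mechanism is budget-feasible.

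Let $A_1,A_2$ be the final lists of the run in which the coin does not select $\{v^*\}$, and let $A$ be the more valuable one. We bound $f(O)$ by the two-list argument of [6].

A seller $u$ in neither list has $d(u)<0$ or refused at least its standard price. Either way, $d(u)\le c(u)\tau(A)$. The gains $d(u)$ within each list are non-negative and total at most $f(A)$. Hence (1) and (2) give, for $i=1,2$,

$$f(O\cup A_i)\le f(A_i)+\sum_{u\in O\setminus A_i}d(u)\le2f(A)+\tau(A).$$

The lists are disjoint, so submodularity and non-negativity give $f(O)\le f(O\cup A_1)+f(O\cup A_2)$. Therefore

$$\tfrac12f(O)\le(2+\beta)f(A)+\alpha .$$

If $p(A)\le1$, the right-hand side is at most $(2+\alpha+\beta)\,\mathbb E[f(S)]$. This follows from $f(S)=f(A)\ge1$ in Step 2, and from the bias of the coin in Step 3.

If $p(A)>1$, then Step 2 was executed. From $(\psi-1)\psi(\psi+1)=2$ we get $\alpha-1-\beta/\alpha=1$, so Lemma 2 gives $f(S)\ge\beta f(D)+1$. Since $\alpha\beta=2+\beta$,

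$$\tfrac12f(O)\le(2+\beta)f(S)+\alpha\bigl(\beta f(D)+1\bigr)\le(2+\alpha+\beta)f(S).$$

Finally, $2+\alpha+\beta=(\psi+1)(\psi+2)/\psi=\psi^2(\psi+1)=2\psi/(\psi-1)$. $\square$
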